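\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\def\O{\mathcal{O}}
\def\D{\mathcal{D}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Bern{\mathrm{Bern}}

\title{A Short Proof of No-Regret Prediction with Strategic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly selects $m$ out of $K$ forecasters, who may misstate their beliefs in order to be selected. Sadeghi and Fazel showed that Follow the Perturbed Leader, run with noise whose log-density is $B$-Lipschitz, is approximately incentive-compatible and has regret $\O(\sqrt{BT\ln(K/m)})$ against the true beliefs. We derive both guarantees from one observation: in a single round, the gap between an expert's score and the selection cutoff moves by at most one. The proof needs no Hessian and no analysis of the optimal report, and it improves the incentive bound from $2B/(\eta-2B)$ to $B/\eta$. It also determines for which noise distributions the stated regret rate holds. Separately, we give a one-line update that attains the rate $\sqrt{T\ln(K/m)}$ with exact incentive compatibility.
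\end{abstract}

\section{Introduction}
In prediction with expert advice, a learner decides in each of $T$ rounds which of $K$ experts to follow, and only then sees the outcome. The aim is to do nearly as well as the best fixed choice. When the experts are pollsters or contestants, being followed is itself a reward. An expert may then gain by exaggerating a forecast, and a learner who does well on the reports may do badly on the beliefs behind them. A good algorithm should therefore keep reports close to beliefs (\emph{incentive compatibility}) and compete with the best beliefs (\emph{no regret}).

Sadeghi and Fazel \cite{SF} posed this question for a learner who selects $m$ experts per round. This paper gives a simpler proof of their main guarantee, which concerns the Follow the Perturbed Leader (FTPL) algorithm \cite[Theorems 3--5]{SF}. All references to their work are to the arXiv version of May 2023.

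\subsection{Related work}
For $m=1$, Roughgarden and Schrijvers \cite{RS} studied experts who care about their unnormalized weights. Freeman et al.\ \cite{FPPV} tied incentives to the probability of selection and gave the exactly incentive-compatible Weighted-Score Update (WSU). Zimmert and Marinov \cite{ZM} obtained further such rules by linearizing mirror descent. Frongillo et al.\ \cite{FGTW} proved approximate truthfulness for regularized leaders and for Laplace perturbations. Their first-order condition expresses the optimal report as a reweighted belief, and the same reweighting appears in \cite{SF} and below. Komiyama et al.\ \cite{KMM} obtained exact truthfulness for forward-looking experts, at a polynomial cost in $K$.

Our regret argument follows Kalai and Vempala \cite{KV}, who compare the leader with a leader that sees one more loss. For general decision sets, the usual form of this comparison loses a dimension-dependent factor \cite{HP}. Cohen and Hazan \cite{CH} treated sets of size $m$ through the Hessian of a Gaussian-smoothed potential, and \cite{SF} extends that analysis. Abernethy et al.\ \cite{AJLMT} isolated multiplicative one-step stability as a general principle, and for $m=1$ they also verify it through a Hessian. We know of no proof of the strategic theorem for general $m$ other than the one in \cite{SF}.

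\subsection{Contributions}
The proof in \cite{SF} consists of two separate arguments. The incentive argument differentiates the expert's utility and obtains an implicit equation for the optimal report. It differentiates again to show that the solution is unique, and then estimates that solution. The regret argument expands a smoothed potential to second order, uses an integral formula for its Hessian, and works out the signs and row sums of that matrix.

We remove all of these steps. We keep the device, used in \cite{SF} for incentives only, of conditioning on the cutoff set by the other experts. For incentives, we compare an arbitrary report directly with the truth, so the optimal report never has to be located. For regret, the same cutoff shows that each \emph{single} expert's selection probability is stable, with no loss in $m$. The complete proof is Section~\ref{sec:main} together with Appendices~\ref{app:ic} and~\ref{app:reg}. Its only tools are the mean value theorem and Jensen's inequality.

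The remaining results are not needed for that proof. Section~\ref{sec:scope} shows that we recover the regret rate of \cite{SF} whenever it is true. Section~\ref{sec:exact} concerns the other algorithm of \cite{SF}, which aims at exact incentive compatibility. For modular utilities we give a simpler algorithm with smaller regret. For submodular utilities the incentive claim of \cite[Theorem 6]{SF} is false as stated. We give a counterexample and do not offer a replacement.

\section{Preliminaries}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $x(S)=\sum_{i\in S}x_i$ for $x\in\R^K$. Throughout, $1\le m<K$, and $\min_S$ ranges over the subsets of $[K]$ of size $m$. The quadratic loss $\ell(x,r)=(x-r)^2$, for $x\in[0,1]$ and $r\in\{0,1\}$, is $2$-Lipschitz in $x$ and satisfies
\begin{equation}\label{eq:brier}
\E_{r\sim\Bern(q)}[\ell(x,r)]=(x-q)^2+q(1-q).
\end{equation}

\section{$m$-experts problem}
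In round $t\in[T]$, expert $i\in[K]$ holds a belief $b_{i,t}\in[0,1]$ and submits a report $p_{i,t}\in[0,1]$. The learner selects a set $S_t$ of $m$ experts, and then the outcome $r_t\in\{0,1\}$ is announced. Beliefs, reports and outcomes may depend arbitrarily on earlier rounds, but not on the learner's randomness in the current round. The learner sees the losses of the reports, $\ell_{i,t}=\ell(p_{i,t},r_t)$. We put $L_t=\sum_{s<t}\ell_s\in\R^K$.

The learner's (modular) utility is one minus the average loss of the selected beliefs, so the regret is
\[
R_T=\frac1m\sum_{t=1}^T\sum_{i\in S_t}\ell(b_{i,t},r_t)-\min_S\frac1m\sum_{t=1}^T\sum_{i\in S}\ell(b_{i,t},r_t).
\]
We write $\widehat R_T$ for the same expression with reports in place of beliefs. Let $\pi_{i,t}$ be the probability that $i\in S_t$, given the earlier reports and outcomes.

\begin{defn}\label{def:ic}
Fix the earlier reports and outcomes, and the other experts' reports in round $t$. The \emph{payoff} of a report to expert $i$ is $\E_{r_t\sim\Bern(b_{i,t})}[\pi_{i,t+1}]$, and a report is \emph{optimal} if it maximizes this payoff. An algorithm is \emph{incentive-compatible} if the report $b_{i,t}$ is always optimal.
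\end{defn}

\section{Follow the Perturbed Leader (FTPL) algorithm}
Let $\D$ be a symmetric distribution with mean zero, density $\rho\propto e^{-\nu}$ and distribution function $F$. Let $\eta>0$. In round $t$, FTPL draws a fresh vector $\gamma\sim\D^K$ and selects the $m$ smallest coordinates of $L_t+\eta\gamma$. Ties have probability zero. We use the condition $|\nu'|\le B$ of \cite{SF}, written so as to allow corners.

\begin{cond}\label{cond}
The function $\nu$ is $B$-Lipschitz.
\end{cond}

The Laplace and hyperbolic distributions, with $\nu(z)=|z|$ and $\nu(z)=\sqrt{1+z^2}$, have $B=1$.

\subsection{Incentive and regret guarantees}\label{sec:main}
Condition~\ref{cond} and the identity $F(x)=\int_0^\infty\rho(x-s)\,ds$ give
\begin{equation}\label{eq:ratio}
\rho(x)\le e^{B|x-y|}\rho(y)\qquad\text{and}\qquad F(x)\le e^{B|x-y|}F(y).
\end{equation}
For a vector $L$ of cumulative losses, define the \emph{margin} of expert $i$ by
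\[
Z_i(L)=\frac{\big(\text{$m$-th smallest of the numbers } L_j+\eta\gamma_j,\ j\ne i\big)-L_i}{\eta}.
\]
The margin does not involve $\gamma_i$, and expert $i$ is selected exactly when $\gamma_i<Z_i(L)$. Her selection probability is therefore $\pi_i(L)=\E[F(Z_i(L))]$. One round of losses raises each of the two terms in the numerator by an amount in $[0,1]$, so
\begin{equation}\label{eq:margin}
|Z_i(L+y)-Z_i(L)|\le 1/\eta\qquad\text{for all } y\in[0,1]^K.
\end{equation}
Combining \eqref{eq:margin} with the bound on $\rho$ controls the incentives.

\begin{theorem}\label{thm:ic}
Under Condition~\ref{cond}, for every $\eta>0$, any report $p$ with $|p-b_{i,t}|>B/\eta$ has a strictly smaller payoff than the truthful report. In particular, every optimal report is within $B/\eta$ of $b_{i,t}$.
\end{theorem}

This implies the bound $2B/(\eta-2B)$ of \cite[Theorem 3]{SF}, which is meaningful for $\eta>2B$. Combining \eqref{eq:margin} with the bound on $F$ controls the regret. Let $W$ be the expected average of the $m$ largest coordinates of $\gamma\sim\D^K$.

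\begin{theorem}\label{thm:reg}
Under Condition~\ref{cond}, for arbitrary reports and all $\eta,\lambda>0$,
\[
\E[\widehat R_T]\le\eta W+\frac{BT}{\eta}
\qquad\text{and}\qquad
W\le\frac1\lambda\Big(\ln\frac Km+\ln\E[e^{\lambda\gamma_1}]\Big).
\]
\end{theorem}

Suppose now that the experts report optimally. By Theorem~\ref{thm:ic}, replacing a report by the belief changes its loss by at most $2B/\eta$. Each of the two terms of the regret then changes by at most $2BT/\eta$, so $\E[R_T]\le\eta W+5BT/\eta$. Substituting the step size of \cite{SF} gives the main theorem \cite[Theorems 4 and 5]{SF}.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond} and let $\eta=\sqrt{BT/\ln(K/m)}$. If the experts report optimally, then
\[
\E[R_T]\le\Big(5+\frac{W}{\ln(K/m)}\Big)\sqrt{BT\ln(K/m)}.
\]
The same bound holds for $\E[\widehat R_T]$ under arbitrary reports. For a fixed $\D$ with a finite exponential moment, and $K/m$ bounded away from $1$, the bound is $\O(\sqrt{BT\ln(K/m)})$.
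\end{theorem}

For example, Laplace noise has $\E[e^{\gamma_1/2}]=4/3$, which gives $\E[R_T]\le8\sqrt{T\ln(K/m)}$ for all $T$ and all $m\le K/2$.

\subsection{Scope of the regret bound}\label{sec:scope}
The two provisos at the end of Theorem~\ref{thm:main} are not in the statements of \cite{SF}, but the proof of their Theorem 4 uses both. It treats $\ln\E[e^{\lambda\gamma_1}]$ as a constant, and it absorbs $\O(m)$ into $\O(m\ln(K/m))$. No proof can avoid restrictions of this kind, because the term $\eta W$ is really incurred.

\begin{prop}\label{prop:lower}
Fix $K$, $m$ and $\D$ satisfying Condition~\ref{cond}, and take $\eta$ as in Theorem~\ref{thm:main}. There are beliefs and outcomes for which optimal reporting gives $\E[R_T]=\E[\widehat R_T]\ge\eta\,(W-o(1))$ as $T\to\infty$.
\end{prop}

Hence the rate $\O(\sqrt{BT\ln(K/m)})$ holds over a family of triples $(K,m,\D)$ \emph{if and only if} $W=\O(\ln(K/m))$ over that family. In every such case Theorem~\ref{thm:main} proves it.

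The rate can fail if either proviso is dropped. The choice $\nu(z)=\frac32\ln(1+z^2)$ satisfies Condition~\ref{cond}, but its tail probabilities are of order $z^{-2}$, so $W=\Theta(\sqrt K)$ for $m=1$. For Laplace noise and $m=K-1$, we have $mW=\E[\max_i\gamma_i]=\Theta(\ln K)$, whereas $m\ln(K/m)\le1$.

\section{An exactly incentive-compatible algorithm}\label{sec:exact}
To make truthful reporting exactly optimal, \cite{SF} proposes the online distorted greedy algorithm. It combines $m$ copies of WSU, and its stated regret is $\O(\sqrt{mT\ln K}+m\ln K)$. For modular utilities it is simpler to update the selection probabilities themselves. Start from $\pi_{i,1}=m/K$ and, for a step size $\beta\in(0,\frac12]$, set
\begin{equation}\label{eq:update}
\pi_{i,t+1}=\pi_{i,t}-\beta\sigma_{i,t}(\ell_{i,t}-\mu_t),
\qquad \sigma_{i,t}=\pi_{i,t}(1-\pi_{i,t}),
\qquad \mu_t=\frac{\sum_j\sigma_{j,t}\ell_{j,t}}{\sum_j\sigma_{j,t}}.
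\end{equation}
The coordinates keep their sum $m$. They stay in $(0,1)$, since each moves by at most $\sigma_{i,t}/2$.

To draw $S_t$ we use Madow's systematic sampling \cite{Madow}, which was applied to subset selection in \cite{MSS}. Partition $[0,m)$ into consecutive half-open intervals of lengths $\pi_{1,t},\dots,\pi_{K,t}$, and draw $U$ uniformly from $[0,1)$. Select the experts whose intervals contain $U,U+1,\dots,U+m-1$. These are $m$ distinct experts, and $i$ is among them with probability $\pi_{i,t}$. A round takes $\O(K)$ operations.

In the language of \cite{ZM}, rule \eqref{eq:update} linearizes mirror descent for the coordinatewise binary entropy. That entropy was used for combinatorial prediction, with a projection step, by Koolen and van Erven \cite{KE}.

\begin{theorem}\label{thm:exact}
Let $k=\min\{m,K-m\}$, $H=\ln(eK/k)$ and $\beta=\min\{\frac12,\sqrt{H/(2T)}\}$. Under rule \eqref{eq:update}, the truthful report is the unique optimal report. With truthful reports, $\E[R_T]\le6\sqrt{T\ln(K/m)}$ for all $1\le m<K$.
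\end{theorem}

Theorem 6 of \cite{SF} also asserts incentive compatibility for the submodular utility $1-\prod_{i\in S}\ell_{i,t}$. The argument is that an expert's loss enters the update with a coefficient she cannot influence. However, that coefficient depends on the outcome, so it reweights her belief.

\begin{prop}\label{prop:odg}
For the submodular utility with $K=3$ and $m=2$, the online distorted greedy algorithm of \cite{SF} is not incentive-compatible for any sufficiently small WSU step size.
\end{prop}

\section{Conclusion and future directions}
Both guarantees for FTPL come from the margin bound \eqref{eq:margin}. Over the range in which the margin can move, the noise density is nearly constant, which keeps reports near beliefs. The distribution function is also nearly constant there, which keeps the regret small. Two questions remain. The first is how to align the experts' incentives with their marginal contributions to a submodular utility. The second is how rule \eqref{eq:update} behaves when experts look more than one round ahead.

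\appendix
\section*{Appendix}
\section{Missing proofs}

\subsection{Proof of Theorem \ref{thm:ic}}\label{app:ic}
Write $b=b_{i,t}$, and fix the report $p$ and the noise $(\gamma_j)_{j\ne i}$ of round $t+1$. Let $z(x,r)$ be the margin of expert $i$ in that round if she reports $x$ and $r_t=r$. She is then selected with probability $F(z(x,r))$. Her report enters the margin only through the term $-\ell(x,r)/\eta$, so the mean value theorem gives
\[
F(z(b,r))-F(z(p,r))=w_r\big(\ell(p,r)-\ell(b,r)\big),\qquad w_r=\rho(\xi_r)/\eta>0,
\]
for some $\xi_r$ between $z(b,r)$ and $z(p,r)$. By \eqref{eq:margin}, both $\xi_0$ and $\xi_1$ are within $1/\eta$ of $Z_i(L_t)$. Hence $|\ln(w_1/w_0)|\le2B/\eta$ by \eqref{eq:ratio}.

Put $w=bw_1+(1-b)w_0$ and $q=bw_1/w$. Averaging over $r\sim\Bern(b)$ and using \eqref{eq:brier}, the advantage of reporting $b$ rather than $p$ is
\begin{equation}\label{eq:adv}
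w\,\E_{r\sim\Bern(q)}[\ell(p,r)-\ell(b,r)]=w\big((p-q)^2-(b-q)^2\big).
\end{equation}
If $b\in\{0,1\}$, then $q=b$. Otherwise the log-odds of $q$ and $b$ differ by $\ln(w_1/w_0)$, and the map $s\mapsto1/(1+e^{-s})$ is $\frac14$-Lipschitz. In both cases $|q-b|\le B/(2\eta)$. So $|p-b|>B/\eta$ forces $|p-q|>|b-q|$, and \eqref{eq:adv} is positive. This holds for every value of the fixed noise, and hence in expectation. \qed

\subsection{Proof of Theorem \ref{thm:reg}}\label{app:reg}
Let $\Phi(L)=\E_\gamma[\min_S(L+\eta\gamma)(S)]$. Symmetry of $\D$ gives $\Phi(0)=-\eta mW$, and its zero mean gives $\Phi(L)\le\min_SL(S)$. For every loss sequence,
\[
\Phi(L_{t+1})-\Phi(L_t)\ \ge\ \langle\pi(L_{t+1}),\ell_t\rangle\ \ge\ e^{-B/\eta}\langle\pi(L_t),\ell_t\rangle\ \ge\ \langle\pi(L_t),\ell_t\rangle-\frac{mB}{\eta}.
\]
The first step uses the minimizing set for $L_{t+1}+\eta\gamma$ as a candidate for $L_t+\eta\gamma$. The second applies \eqref{eq:ratio} and \eqref{eq:margin} to $\pi_i(L)=\E[F(Z_i(L))]$. The third uses $e^{-x}\ge1-x$ and $\langle\pi(L_t),\ell_t\rangle\le m$. Summing over $t$,
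\[
\sum_{t=1}^T\langle\pi(L_t),\ell_t\rangle-\min_SL_{T+1}(S)\le m\Big(\eta W+\frac{BT}{\eta}\Big).
\]
Since the noise is fresh in each round, the left side has expectation $m\,\E[\widehat R_T]$.

Finally, let $A$ index the $m$ largest coordinates of $\gamma$. Jensen's inequality gives
\[
e^{\lambda W}\le\E\Big[\frac1m\sum_{i\in A}e^{\lambda\gamma_i}\Big]\le\frac Km\,\E[e^{\lambda\gamma_1}],
\]
which is the bound on $W$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
Let every outcome be $0$. Let the experts in $[m]$ always believe $0$, and let the others always believe $1$. Here $q=b$ in \eqref{eq:adv}, so the optimal reports are truthful. The best set has loss zero.

Using the minimizing set for $L_t+\eta\gamma$ as a candidate for $L_{t+1}+\eta\gamma$ gives $\Phi(L_{t+1})-\Phi(L_t)\le\langle\pi(L_t),\ell_t\rangle$. Summing over $t$ yields $m\,\E[R_T]\ge\eta mW+\Phi(L_{T+1})$. Since $T/\eta\to\infty$,
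\[
\frac{\Phi(L_{T+1})}{\eta}=\E\Big[\min_S\Big(\frac T\eta\,|S\setminus[m]|+\gamma(S)\Big)\Big]\longrightarrow\E[\gamma([m])]=0
\]
by dominated convergence, with dominating function $\|\gamma\|_1$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
In \eqref{eq:update}, $\pi_{i,t+1}$ equals $-c\,\ell(p_{i,t},r_t)$ plus terms that do not involve $p_{i,t}$, where $c=\beta\sigma_{i,t}(1-\sigma_{i,t}/\sum_j\sigma_{j,t})$. This coefficient is positive and is determined before round $t$. By \eqref{eq:brier}, the unique optimal report is $b_{i,t}$.

For the regret, fix a set $S$ of size $m$ with indicator vector $u$, and let
\[
P_t=\prod_{i\in S}\pi_{i,t}\prod_{i\notin S}(1-\pi_{i,t})\le1.
\]
Then $-\ln P_1=k\ln\frac Kk+(K-k)\ln\frac K{K-k}\le kH$, and \eqref{eq:update} gives
\[
\frac{P_{t+1}}{P_t}=\prod_{i=1}^K\big(1+\beta(\pi_{i,t}-u_i)(\ell_{i,t}-\mu_t)\big).
\]
The entries of $\pi_t-u$ lie in $[-1,1]$ and sum to zero. Their absolute values sum to $2\sum_{i\notin S}\pi_{i,t}\le2k$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get $\ln(P_{t+1}/P_t)\ge\beta\langle\pi_t-u,\ell_t\rangle-2k\beta^2$. If $T\ge2H$, summing over $t$ gives
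\[
\sum_{t=1}^T\langle\pi_t-u,\ell_t\rangle\le\frac{kH}\beta+2k\beta T=k\sqrt{8HT}.
\]
If $T<2H$, the left side is at most $kT\le k\sqrt{8HT}$ anyway. This holds for all $S$ and all loss sequences, so $\E[R_T]\le\frac km\sqrt{8HT}$.

It remains to check that $(k/m)^2H\le4\ln(K/m)$. If $k=m$, this follows from $K/m\ge2$. Otherwise $m>K/2$, and with $x=k/K$ we have $(k/m)^2H\le4x^2\ln(e/x)\le4x\le4\ln(K/m)$. \qed

\subsection{Proof of Proposition \ref{prop:odg}}
For $m=2$ the algorithm runs two copies of WSU from uniform weights. The first copy draws an expert $v$, and the second redraws until it obtains a different expert. Let $f(S)=1-\prod_{j\in S}\ell_j$ and $h_j=(1-\ell_j)\prod_{j'\ne j}\ell_{j'}$. The feedback rule of \cite[Algorithm 1]{SF} gives expert $j$ the reward $(f(\{j\})+h_j)/2$ in the first copy. In the second copy the reward is $(1-\ell_j)\ell_v$ for $j\ne v$, and $h_v$ for $j=v$. WSU with step size $\beta$ multiplies each weight by $1+\beta(\text{reward}-\text{weighted mean reward})$.

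In round one, let experts $2$ and $3$ report $1$, and let expert $1$ believe $\frac12$ and report $p$. After the round, experts $2$ and $3$ have equal weights in each copy. Let $x$ and $y$ be the weights of expert $1$ in the two copies, and put $\kappa=2\beta/9$. Then
\begin{align*}
r_1=0:&\qquad x=y=\tfrac13+\kappa(1-p^2),\\
r_1=1:&\qquad x=\tfrac13-\tfrac\kappa2(1-p)^2,\qquad y=\tfrac13-\kappa(1-p)^2\,\mathbf 1\{v=1\}.
\end{align*}
In round two, expert $1$ is selected with probability $x+(1-x)\frac{2y}{1+y}$. At $(\frac13,\frac13)$ this function has value $\frac23$ and gradient $(\frac12,\frac34)$. Since $v=1$ with probability $\frac13$, her payoff is
\[
\frac23+\frac\kappa2\Big(\frac54(1-p^2)-\frac12(1-p)^2\Big)+\O(\kappa^2).
\]
The expression in parentheses has its unique maximum at $p=\frac27$. For all small $\beta$, reporting $\frac27$ is therefore strictly better than reporting the belief $\frac12$. \qed

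\end{document}
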